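# On necessary conditions for the uniform convergence of kernel density estimates with data-dependent windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_n$ be the kernel estimate formed from $n$ iid observations with distribution $F$ on $R^p$, an integrable kernel $K$ of integral one, and a scalar window $H_n$. The window is any Borel function of the observations that tends to zero in probability. Assume that $f_n$ converges uniformly, in probability, to a function $g$. Must $g$ be a uniformly continuous density of $F$, as it is for nonrandom windows?

For every bounded $K$ we prove that $g$ is a density of $F$, that $nH_n^p/\log n\to\infty$ in probability, and that $g$ has no jumps, in a precise averaged sense. Uniform continuity follows for every integrable $K$ if the window is translation invariant or countably valued. It follows for every window if $K$ satisfies mild continuity and decay conditions. In general it fails: we construct a bounded, compactly supported probability kernel and windows for which $f_n$ converges uniformly, almost surely, to a density with no continuous version.

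---

Let $X_1,X_2,\dots$ be independent random vectors in $R^p$ with distribution $F$. Throughout, $K$ is a real integrable Borel function with $\int K=1$, and $H_n=H_n(X_1,\dots,X_n)$ is a positive Borel function of the sample such that $H_n\to0$ in probability. The rule $H_n$ is otherwise arbitrary, and may even be designed with knowledge of $F$. Put

$$f_n(x)=\frac1{nH_n^p}\sum_{i=1}^nK\Big(\frac{x-X_i}{H_n}\Big).\tag{1}$$

We study the consequences of the hypothesis that, for some real Borel function $g$,

$$\Delta_n=\sup_x|f_n(x)-g(x)|\to0\quad\text{in probability.}\tag{2}$$

(The supremum is universally measurable, by the projection theorem.)

For nonrandom windows $h_n$ and almost sure convergence, the problem goes back to Schuster [1], who showed for $p=1$, under regularity conditions, that $g$ must be a uniformly continuous density of $F$. Chen Xiru weakened the conditions (see [2]). Cheng [2] obtained the conclusion for every $p$ and every bounded integrable kernel, provided that $nh_n^p\to\infty$. For nonnegative kernels he also proved that boundedness of $K$ and $nh_n^p\to\infty$ are necessary. The sharper condition $nh_n^p/\log n\to\infty$ is known to be necessary for nonrandom windows and kernels of Riemann integrable type; see Bertrand-Retali [3].

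In practice the window is chosen from the data, and for such windows the results known to us concern sufficiency. Devroye and Penrod [4] give sufficient conditions for pointwise consistency, and prove their necessity when the window is nonrandom. Einmahl and Mason [5, Corollary 1] treat bounded kernels satisfying entropy, measurability and tail conditions. Their result yields (2) whenever $g$ is a uniformly continuous density of $F$ and $nH_n^p/\log n\to\infty$ in probability.

This paper treats the converse problem for data-dependent windows. We write $\varphi_h(x)=h^{-p}\varphi(x/h)$. The results are the following three theorems.

**Theorem 1.** *Let $K$ be bounded, and suppose that (2) holds. Then*

(a) *$g$ is a bounded density of $F$;*

(b) *$nH_n^p/\log n\to\infty$ in probability;*

(c) *for every integrable $\psi$ with $\int\psi=0$, we have $g*\psi_\delta\to0$ as $\delta\to0$, uniformly on bounded sets.*

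By the result of [5] just quoted, the rate in (b) cannot be improved. For $p=1$, part (c) gives $F(x+\delta)-2F(x)+F(x-\delta)=o(\delta)$ locally uniformly. Thus no bounded kernel, however irregular, and no rule $H_n\to0$ can reproduce a jump of the density uniformly.

**Theorem 2.** *Suppose that (2) holds, together with one of the following conditions.*

(i) *Each $H_n$ is translation invariant: $H_n(x_1+v,\dots,x_n+v)=H_n(x_1,\dots,x_n)$.*

(ii) *Each $H_n$ takes at most countably many values.*

(iii) *$K$ is continuous almost everywhere, and $\sum_{v\in Z^p}\sup_{v+[0,1]^p}|K|<\infty$.*

(iv) *$K$ is bounded and tends to zero at infinity, and its set of discontinuities has packing dimension less than $p$.*

*Then $g$ is a uniformly continuous density of $F$, and $nH_n^p/\log n\to\infty$ in probability. In case* (ii), *$K$ is necessarily bounded.*

Case (ii) contains Theorem 1 of [2], with the hypotheses that $K$ is bounded and $nh_n^p\to\infty$ turned into conclusions. Case (i) covers the usual cross-validation and plug-in rules. Cases (iii) and (iv) put no further restriction on the window. One might expect that all four conditions could be dropped, but this is not so.

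**Theorem 3.** *For every $p\ge1$ there exist*

- *a probability density $K$ that vanishes outside $[-\frac12,\frac12]^p$ and lies between $3/5$ and $7/5$ on this cube,*
- *Borel windows with $n^{1/(5p)}\le H_n^{-1}\le n^{1/(5p)}+1$, and*
- *a bounded density $f$ that is not equal almost everywhere to any continuous function,*

*such that $\sup_x|f_n(x)-f(x)|\to0$ almost surely when the observations have density $f$.*

So the theorem of Schuster, Chen and Cheng is false for general data-dependent windows. On the line it fails even for a window asymptotic to $n^{-1/5}$.

We prepare the proofs with four lemmas. Below, $|\cdot|$ denotes both the Euclidean norm and Lebesgue measure, $\mu_n$ is the empirical measure, and $\hat\varphi(\nu)=\int e^{-2\pi i\nu\cdot x}\varphi(x)dx$. We often write $H$ for $H_n$, and we put $G=\sup|g|$.

We shall use a consequence of the relative Vapnik–Chervonenkis inequalities [6, Theorem 5.1] and the Borel–Cantelli lemma. There is a constant $C_p$ such that almost surely, for all large $n$ and all rectangles $R$ with sides parallel to the axes,

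$$|\mu_n(R)-F(R)|\le n^{-1/3},\qquad \mu_n(R)\le2F(R)+C_p\frac{\log n}n.\tag{3}$$

**Lemma 1.** *If (2) holds, then $g$ is a density of $F$.*

*Proof.* This is the argument of [2, Lemma 2], with continuous test functions. Since $\Delta_n<\infty$ for some $n$ and some sample, $g$ is locally integrable. Let $\varphi$ be continuous with compact support. Then

$$\int\varphi f_n=\frac1n\sum_{i=1}^n\int\varphi(X_i+Hy)K(y)dy.$$

As $h\to0$, $\int\varphi(x+hy)K(y)dy\to\varphi(x)$ uniformly in $x$. Hence the right side tends to $\int\varphi\,dF$ in probability. The left side tends to $\int\varphi g$ by (2), so the two limits are equal. ∎

**Lemma 2.** *If (2) holds and $g$ is bounded, then $nH_n^p/\log n\to\infty$ in probability.*

*Proof.* Fix $C>0$ and put $b=(C\log n/n)^{1/p}$. We must show that $P(H\le b)\to0$. We first pass to a smooth kernel with the nonrandom window $b$, by the usual Tauberian device.

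Since $\hat K(0)=1$, Wiener's lemma [7, Chapter 1] gives an integrable $M$, which may be taken real, with $\hat K\hat M=1$ on a ball about the origin. In particular $\int M=1$. Choose a probability density $L$ in the Schwartz class, with $L(0)>0$ and with $\hat L$ supported in this ball. Taking Fourier transforms shows that $K_h*M_h*L_b=L_b$ for $h\le b$. Therefore

$$\mu_n*L_b=f_n*(M_{H/b}*L)_b\qquad\text{on }\{H\le b\}.\tag{4}$$

Choose $r>0$ such that $L\ge L(0)/2$ on $\{|y|<r\}$, and let $L^0$ be the uniform density on this ball. The family

$$\mathcal N=\{M_s*L:0<s\le1\}\cup\{L,L^0\}$$

is compact in $L^1$, and its members have integral one. Since $g$ is bounded, $g*N_b(z)\to g(z)$ at every Lebesgue point $z$ of $g$, for each $N\in\mathcal N$. By compactness this convergence is uniform in $N$. By Egorov's theorem it is also uniform in $z$ on some bounded set $E$ of positive measure with $\inf_Eg>0$. Thus (4) gives

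$$\sup_E|\mu_n*L_b-g|\le\|M\|_1\Delta_n+o(1)\qquad\text{on }\{H\le b\}.\tag{5}$$

It remains to show that the left side of (5) exceeds a positive constant with probability tending to one.

Take a maximal set of points $z_1,\dots,z_J\in E$ at mutual distances at least $2rb$. Then $J\ge c_0n/\log n$, and the open balls $B_j$ with centres $z_j$ and radius $rb$ are disjoint. Put $\pi_j=F(B_j)=|B_j|\,g*L^0_b(z_j)$. For large $n$ and all $j$,

$$c_1\log n\le n\pi_j\le c_2\log n.$$

Here $c_0,c_1,c_2$ are positive constants. Fix $\eta\in(0,1)$ so small that

$$\alpha=\sqrt\eta\,\log\frac1{c_1\sqrt\eta}+c_2\eta<\frac12,\qquad c_3=\frac{\sqrt\eta\,L(0)}{2C}-2\eta G>0.$$

Put $m=\lceil\eta n\rceil$ and $k=\lceil\sqrt\eta\log n\rceil$.

The variable $Y_j=n^{-1}\sum_{i\le n-m}L_b(z_j-X_i)$ has mean $(1-\eta)g(z_j)+o(1)$, uniformly in $j$. Its variance is at most $G\|L\|_\infty/(nb^p)\to0$. Call $j$ regular if $Y_j\ge g(z_j)-2\eta G$. By the inequalities of Chebyshev and Markov, at least $J/2$ indices are regular with probability tending to one.

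Let $N_j$ be the number of the last $m$ observations that fall in $B_j$. These counts are independent of the $Y_j$, and

$$P(N_j\ge k)\ge(m\pi_j/k)^k(1-\pi_j)^m\ge n^{-\alpha+o(1)}\ge n^{-1/2}$$

for large $n$. Multinomial counts satisfy $P(N_j<k,\ j\in\mathcal J)\le\prod_{j\in\mathcal J}P(N_j<k)$ for every index set $\mathcal J$ (Mallows [8]). Since $Jn^{-1/2}\to\infty$, with probability tending to one some regular $j$ has $N_j\ge k$. For this $j$,

$$\mu_n*L_b(z_j)\ge Y_j+\frac{kL(0)}{2nb^p}\ge g(z_j)+c_3.$$

Together with (2) and (5), this proves the lemma. ∎

**Lemma 3.** *If $\varphi\in L^2(R^p)$ has compact support, then*

$$\Theta(T)=\sup_{|e|=1}\int_T^\infty|\hat\varphi(se)|^2ds\to0\qquad(T\to\infty).$$

*Proof.* Let $\chi\in L^2$ be supported in a fixed ball. The function $s\mapsto\hat\chi(se)$ is the Fourier transform of the function obtained by integrating $\chi$ over the hyperplanes orthogonal to $e$. By Plancherel's theorem and the Schwarz inequality, $\int|\hat\chi(se)|^2ds\le C\|\chi\|_2^2$, where $C$ depends only on the ball. The assertion is clear for smooth functions of compact support, and this bound extends it to $\varphi$ by approximation. ∎

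The last lemma provides the sets from which the kernel of Theorem 3 is built. It combines Kronecker's approximation theorem with the Sidon property of the numbers $3^{-c}$, namely that a sum of two of them determines the summands. Put $I=[-\frac12,\frac12]$.

**Lemma 4.** *There are integers $2\le m_1<m_2<\cdots$, positive numbers $1=\delta_0>q_1>\delta_1>q_2>\cdots$, and Borel sets $D_k\subset Z_k\subset R$ and $\Gamma_k\subset[-1,1]^{m_k}$ with the following properties.*

*First,*

$$|Z_k\cap I|=2^{-k-1},\qquad m_kq_k\le\delta_{k-1},\qquad\big|[-1,1]^{m_k}\setminus\Gamma_k\big|\le2^{-m_k-k}.\tag{6}$$

*Second, $I$ can be cut into a finite number $r_k$ of intervals (single points allowed), on each of which the indicators of $D_l$ and $Z_l$, $l\le k$, are constant, and*

$$m_{k+1}\ge(kr_k/q_k)^{10p}.\tag{7}$$

*Third, for $J\ge2$ and $m_{J-1}\le n<m_J$ there is a Borel function $u=u_n(\xi_1,\dots,\xi_n)$, with values in $[n^{1/(5p)},n^{1/(5p)}+1]$, that has the following property. If $(\xi_1,\dots,\xi_{m_k})\in\Gamma_k$ for all $k\ge J$, then for every $k\ge J$ and every real $s$ the $n$ points $s-u\xi_i$ satisfy:*

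(A) *if $|s|\le\delta_k$, all of them lie in $D_k$;*

(B) *if $|s|\ge q_k$, at most one of them lies in $D_k$;*

(C) *if one of them lies in $D_k$, all of them lie in $Z_k$.*

*Proof.* Let $\langle y\rangle$ be the distance from $y$ to the nearest integer. Call $\xi\in R^m$ *$(T,\rho)$-good* if, for every $\theta\in R^m$, every closed interval of length $T$ contains a number $v$ with $\langle v\xi_i-\theta_i\rangle\le\rho$ for all $i$. It suffices to test the interval $[0,T]$, because a shift can be absorbed in $\theta$. The good vectors form a closed set. By Kronecker's theorem and compactness of the torus, a vector with rationally independent coordinates is $(T,\rho)$-good for all large $T$. So the measure of the vectors in $[-1,1]^m$ that are not $(T,\rho)$-good tends to zero as $T\to\infty$.

Suppose that the objects with indices below $k$ have been chosen. Choose $m_k>m_{k-1}$ in accordance with (7), starting from $m_1=2$. Next take $q_k\le\delta_{k-1}/m_k$ so small that, outside a set of measure $2^{-m_k-k-1}$, every $\xi\in[-1,1]^{m_k}$ is $(\delta_{k-1}/(2q_k),1/8)$-good and has coordinates more than $q_k$ apart.

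The intervals $[(l-\frac12)q_k,(l+\frac12)q_k)$, $l$ an integer, that meet $[-m_k,m_k]$ will be called cells. Number them $1,\dots,N_k$, and put

$$\sigma_k=2^{-k-4},\qquad\theta_k(c)=\sigma_k3^{-c},\qquad\rho_k=\sigma_k3^{-N_k}/5.$$

Choose $\ell_k\le q_k$, the reciprocal of an integer, so small that every $\xi$ outside a further set of measure $2^{-m_k-k-1}$ is $(q_k/(16\ell_k),\rho_k/4)$-good. Let $\Gamma_k$ consist of the vectors having all three properties. Define $\delta_k=\rho_k\ell_k/4$, so that $\delta_k\le q_k/16$, and

$$Z_k=\{y:\langle y/\ell_k\rangle\le4\sigma_k\},\qquad D_k=\bigcup_{c=1}^{N_k}\{y\text{ in cell }c:\ \langle y/\ell_k-\theta_k(c)\rangle\le\rho_k\}.$$

The first two properties now hold.

To define $u$, write $y_i=-u\xi_i$ for $i\le n$. For $u$ in the prescribed range we have $1\le u\le m_J$. We construct nested closed intervals $\Lambda_k$ of length $\delta_k$, starting with the interval $\Lambda_{J-1}$ whose left end is $n^{1/(5p)}$.

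Given $\Lambda_{k-1}$, let $u'$ be the least number in its left half with $\langle u'\xi_i/q_k\rangle\le1/8$ for all $i\le n$. For $u\in[u',u'+q_k/8]\subset\Lambda_{k-1}$, the point $y_i$ stays within $q_k/4$ of the centre of one cell, whose number we call $e_i$. The numbers $e_i$ are distinct. Let $u''$ be the least number in $[u',u'+q_k/16]$ with

$$\langle-u''\xi_i/\ell_k-\theta_k(e_i)\rangle\le\rho_k/4\qquad(i\le n),$$

and put $\Lambda_k=[u'',u''+\delta_k]$. Both $u'$ and $u''$ exist when $(\xi_1,\dots,\xi_{m_k})\in\Gamma_k$.

Let $u$ be the common point of all the $\Lambda_k$. If the procedure breaks down, put $u=n^{1/(5p)}$. The procedure uses only $\xi_1,\dots,\xi_n$. It is Borel, since each least solution is found among countably many explicit interval endpoints. At each level $k\ge J$ we have

$$\langle y_i/\ell_k-\theta_k(e_i)\rangle\le\rho_k/2\qquad(i\le n).\tag{8}$$

If $|s|\le\delta_k$, then $s+y_i$ is still in cell $e_i$, and $|s|/\ell_k\le\rho_k/4$. So (8) gives (A).

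Every $y\in D_k$, in particular every $y_i$, satisfies $\langle y/\ell_k\rangle\le\sigma_k$. Hence $s+y_i\in D_k$ implies $\langle(s+y_{i'})/\ell_k\rangle\le3\sigma_k$ for all $i'$. This gives (C).

Finally, suppose that $i\ne i'$ and that $s+y_i$ and $s+y_{i'}$ lie in $D_k$, in cells $c$ and $c'$. By (8), the number

$$\theta_k(c)+\theta_k(e_{i'})-\theta_k(c')-\theta_k(e_i)$$

is within $4\rho_k$ of an integer. It is an integer multiple of $5\rho_k$ with modulus less than $1/2$, so it is zero. By uniqueness of finite ternary expansions, the unordered pairs $\{c,e_{i'}\}$ and $\{c',e_i\}$ coincide. As $e_i\ne e_{i'}$, we get $c=e_i$. Thus $y_i$ and $s+y_i$ lie in the same cell, and $|s|<q_k$. This proves (B). ∎

**Proof of Theorem 1.** For each sample $f_n$ is bounded, so (2) implies that $g$ is bounded. Lemmas 1 and 2 give (a) and (b).

Since $g$ is bounded, it suffices to prove (c) for a set of $\psi$ that is dense among the integrable functions of integral zero. We may therefore assume that $\psi$ is a real Schwartz function, that $\|\psi\|_1=1$, and that $\hat\psi(\nu)=0$ for $|\nu|<r$, where $r>0$.

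Suppose that (c) fails. After changing the sign of $\psi$ if necessary, there are $\varepsilon>0$, a sequence $\delta\to0$ and a bounded sequence of points $z=z(\delta)$ such that

$$\gamma=g*\psi_\delta\quad\text{satisfies}\quad\gamma(z)\ge6\varepsilon.$$

We shall estimate in two ways the measure of the pairs (sample, window) that reproduce $\gamma$ near $z$.

By (2) and (b), we can fix $n\ge2$ such that, with positive probability,

$$\Delta_n\le\varepsilon/3\quad\text{and}\quad H\ge h_1:=\big(\sup|K|/(n\varepsilon)\big)^{1/p}.$$

Since $F$ has a density, there are a closed ball $Q$, a number $h_2$ and a set $V\subset Q^n$ of positive Lebesgue measure on which $\Delta_n\le\varepsilon/3$ and $h_1\le H\le h_2-1$. From now on $n$ is fixed. Constants may depend on $n$, but not on $\delta$.

Let $d$ be the diameter of $Q$. Choose $R_0$ such that $|t-x|\le R_0$ whenever $x\in Q$ and $|t-z(\delta)|\le d$. Let $K'$ equal $K$ on $\{|y|\le(R_0+1)/h_1\}$ and zero elsewhere, and put

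$$w_h(y)=K'_h*\psi_\delta(y)=\int K'(v)\psi_\delta(y-hv)dv.$$

For $h\ge h_1$ we have

$$|w_h|\le n\varepsilon,\qquad|\partial w_h/\partial h|\le C/\delta.\tag{9}$$

The second bound holds because $|v|K'(v)$ is bounded and $\|\nabla\psi_\delta\|_1=\|\nabla\psi\|_1/\delta$. Moreover, for $h\ge h_1$, $|y|\le R_0$ and small $\delta$,

$$|w_h(y)-K_h*\psi_\delta(y)|\le n\varepsilon\int_{|v|\ge1/\delta}|\psi|\le\varepsilon/3.\tag{10}$$

Let $S_h$ be the set of $(x_1,\dots,x_n)\in Q^n$ such that

$$\Big|\frac1n\sum_{i=1}^nw_h(t-x_i)-\gamma(t)\Big|\le\varepsilon\qquad\text{for all }|t-z|\le d.$$

On $V$ we have $|f_n*\psi_\delta-\gamma|\le\varepsilon/3$. By (9) and (10), there is $c>0$ such that a sample in $V$ belongs to $S_h$ for all $h\in[H,H+c\delta]$. Hence, for small $\delta$,

$$\int_{h_1}^{h_2}|S_h|\,dh\ge c\delta|V|.\tag{11}$$

For the opposite estimate, put

$$B=\{t:|t-z|\le d,\ \gamma(t)\ge2\varepsilon\},\qquad\beta=|B|,\qquad W_h(x)=\int_Bw_h(t-x)dt.$$

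Since $\gamma$ is continuous, $\beta>0$. For $\mathbf x\in Q^{n-1}$ write $u_{\mathbf x}(t)=n^{-1}\sum_{i<n}w_h(t-x_i)$. Let $T_h$ be the set of such $\mathbf x$ for which $|u_{\mathbf x}-\gamma|\le2\varepsilon$ on $\{|t-z|\le d\}$.

If $\mathbf x$ and $\mathbf x'=\mathbf x+(v,\dots,v)$ both belong to $T_h$, then $|v|\le d$ and

$$\gamma(z-v)\ge u_{\mathbf x}(z-v)-2\varepsilon=u_{\mathbf x'}(z)-2\varepsilon\ge2\varepsilon.$$

Thus $v\in z-B$. Fubini's theorem, in the variables $x_1,x_2-x_1,\dots,x_{n-1}-x_1$, now gives

$$|T_h|\le C\beta.\tag{12}$$

Take a sample in $S_h$. Integration over $B$ gives $n^{-1}\sum_iW_h(x_i)\ge\varepsilon\beta$, so $W_h(x_l)\ge\varepsilon\beta$ for some $l$. By the first bound in (9), deleting $x_l$ leaves an element of $T_h$. By (12) and Chebyshev's inequality,

$$|S_h|\le n\,|T_h|\,\big|\{W_h\ge\varepsilon\beta\}\big|\le C\beta^{-1}\|W_h\|_2^2.\tag{13}$$

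We now average over the dilations on the Fourier side, as in Calderón's formula for the continuous wavelet transform. Let $\Theta$ be the function of Lemma 3 for $\varphi=K'$. Then

$$\int_{h_1}^{h_2}\|W_h\|_2^2\,dh\le\int_{|\nu|\ge r/\delta}|\hat1_B(\nu)|^2\int_{h_1}^{h_2}|\widehat{K'}(h\nu)|^2dh\,d\nu\le\beta\,\frac\delta r\,\Theta\Big(\frac{h_1r}\delta\Big).$$

With (13), this gives $\int_{h_1}^{h_2}|S_h|\,dh=o(\delta)$, which contradicts (11). ∎

**Proof of Theorem 2.** By Lemma 1, $g$ is a density of $F$.

*Cases* (i) *and* (ii). Given $\varepsilon>0$, choose $n$ with $P(\Delta_n\le\varepsilon)>0$. The set $S$ of samples with $\Delta_n\le\varepsilon$ has positive Lebesgue measure in $R^{np}$. In case (ii), replace $S$ by a subset of positive measure on which $H$ has a constant value $h$. By Steinhaus's theorem, $S-S$ contains a neighbourhood of the origin.

So for every sufficiently small $v\in R^p$, the set $S$ contains two samples that differ by $(v,\dots,v)$. They have the same window, and hence one estimate is the translate of the other by $v$. It follows that

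$$\sup_x|g(x+v)-g(x)|\le2\varepsilon.$$

Thus $g$ is uniformly continuous. Being integrable, it is also bounded, and Lemma 2 applies.

In case (ii), use instead two samples in $S$ that differ by $(v,0,\dots,0)$. This gives $\sup_y|K_h(y-v)-K_h(y)|\le2n\varepsilon$ for all $v$ in a ball $B$ about the origin. Averaging over $v$, we obtain $|K_h|\le2n\varepsilon+\|K\|_1/|B|$. So $K$ is bounded.

*Cases* (iii) *and* (iv). Here $K$ is bounded, so Theorem 1 applies. Also $K$ tends to zero at infinity, and by (2) so does $g$. It is therefore enough to prove that $g$ is continuous at each fixed point $z$. Let $\omega(y)$ be the oscillation of $K$ at $y$. The oscillation of $g$ at $z$ is at most $2\Delta_n+\Omega_n$, where

$$\Omega_n=\frac1{nH^p}\sum_{i=1}^n\omega\Big(\frac{z-X_i}H\Big).$$

We show that $\Omega_n\to0$ in probability.

In case (iii), $\omega$ is upper semicontinuous and vanishes almost everywhere, and its suprema over the unit lattice cubes are summable. Let $Q$ run over the dyadic cubes of side $r$. By dominated convergence, $s(r)=r^p\sum_Q\sup_Q\omega\to0$ as $r\to0$. Applying (3) to the cubes $z-HQ$, we get, almost surely for large $n$,

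$$\Omega_n\le s(r)\Big(2G+\frac{C_p\log n}{nH^pr^p}\Big).$$

Let $n\to\infty$, using Theorem 1(b), and then let $r\to0$.

In case (iv), let $D$ be the set of discontinuities of $K$ and $\alpha$ its packing dimension. Choose an integer $k$ with $1+k\alpha<kp$. Packing dimension is subadditive under products and is not increased by locally Lipschitz maps (see [9]). Hence

$$\{(z-hy_1,\dots,z-hy_k):h>0,\ y_1,\dots,y_k\in D\}$$

has dimension at most $1+k\alpha$, and is a null set in $R^{kp}$. Almost surely, therefore, fewer than $k$ terms of $\Omega_n$ are nonzero, whatever the value of $H$. So $\Omega_n\le2k\sup|K|/(nH^p)\to0$ in probability. ∎

**Proof of Theorem 3.** We use the objects of Lemma 4. Put $a_k=1+\frac1{10}\sin^2\sqrt k$ and $a_\infty=1$. The sequence $a_k$ has no limit, but

$$\tau_J=\sup_{k\ge J-2}|a_{k+1}-a_k|\to0.$$

*The kernel.* For $y\in\bigcup_kZ_k$, let

$$j(y)=\min\{k:y\in Z_k\},\qquad\kappa(y)=\sup\{k\ge j(y):y\in D_l\text{ for all }j(y)<l\le k\},$$

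and put $U(y)=a_{\kappa(y)}/a_{j(y)}-1$. For all other $y$, put $j(y)=\infty$ and $U(y)=0$. Then $|U|\le1/10$, and $\lambda=|I\setminus\bigcup_kZ_k|\ge1/2$ by (6). In the rest of the proof, a function of one variable is also regarded as a function on $R^p$ through the first coordinate. Define

$$K=1_{I^p}\cdot\Big[1+\lambda^{-1}\Big(U-\int_IU\Big)\Big].$$

This is a Borel probability density with the stated bounds.

*The density.* Let $A$ be the even function with $A(q_k)=a_k$ that is linear on each $[q_{k+1},q_k]$, is constant on $[q_1,\infty)$, and has $A(0)=1$. Put

$$f=f_0A,\qquad f_0(x)=c\prod_{l=1}^p(1-|x_l|)_+,$$

where $c\le1$ is chosen so that $\int f=1$. The function $f$ is continuous off the hyperplane $x_1=0$, and $f(q_k,0,\dots,0)$ has no limit. So $f$ has no continuous version.

*The window.* Let $\xi_i$ be the first coordinate of $X_i$, and put $H_n=1/u_n(\xi_1,\dots,\xi_n)$, with $H_1=1$. The $\xi_i$ have a density on $[-1,1]$ bounded by $2$. By (6) and the Borel–Cantelli lemma, almost surely $(\xi_1,\dots,\xi_{m_k})\in\Gamma_k$ for all large $k$. Fix a realization for which this and (3) hold. Let $n$ be large, and define $J$ by $m_{J-1}\le n<m_J$. Then (A), (B) and (C) hold for all $k\ge J$. All error terms below are uniform in $x$. Put

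$$E_J=I\setminus\bigcup_{k\le J-2}Z_k,\qquad A_J(t)=A(\max(|t|,q_{J+1})).$$

*The levels up to $J-2$.* Let $\chi$ and $\zeta$ be the indicators of $E_J\times I^{p-1}$ and $(Z_{J-2}\cap I)\times I^{p-1}$, and define $V$ by

$$K=V+\lambda^{-1}U\chi+\lambda^{-1}U\zeta.\tag{14}$$

A point $y\in I$ outside $E_J\cup Z_{J-2}$ has $j(y)\le J-3$ and is not in $D_{J-2}$, so $\kappa(y)\le J-3$. Consequently $V$, $\chi$ and $\zeta$ are constant on each of $r_{J-2}$ rectangles that partition $I^p$. They are bounded by $2$ and vanish outside $I^p$. Since $U=0$ off $\bigcup_kZ_k$, (6) gives

$$\int V\to1,\qquad\int\chi\to\lambda,\qquad\int\zeta\to0.\tag{15}$$

Let $W$ be any of these three functions. By (3) and (7),

$$|\mu_n*W_H-f*W_H|\le2r_{J-2}H^{-p}n^{-1/3}=O(r_{J-2}n^{-2/15})=o(1).$$

To evaluate $f*W_H$, consider $\tilde f(x)=f_0(x)A(\max(|x_1|,q_{J-2}))$. It has Lipschitz constant $O(1/q_{J-2})$, and $H=o(q_{J-2})$ by (7). It differs from $f_0A_J$ by $O(\tau_J)$ everywhere, and from $f$ by $O(\tau_J)$ outside the slab $|x_1|<q_{J+1}$. This slab contributes $O(q_{J+1}/H)=O(\delta_J)=o(1)$ to the convolution, by (6). Hence

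$$\mu_n*W_H=\Big(\int W\Big)f_0A_J+o(1)\qquad(W=V,\chi,\zeta).\tag{16}$$

*The higher levels.* Fix $x$, and put $t=x_1$ and $s=ut$, where $u=1/H$. The first coordinate of $(x-X_i)/H$ is $v_i=s-u\xi_i$. We claim that, with at most three exceptions, every $i$ with $v_i\in E_J$ satisfies

$$U(v_i)=\frac{A(t)}{A_J(t)}-1+O(\tau_J).\tag{17}$$

Recall that $1\le u\le m_J$, and that $j(v_i)\ge J-1$ when $v_i\in E_J$. There are three cases.

Suppose first that $|t|\ge q_{J+1}$. Then $A(t)=A_J(t)$, and (B) applies at every level $k\ge J+1$. Formula (17) holds if $j(v_i)=\infty$ or $\kappa(v_i)\le j(v_i)+1$. Any remaining point $v_i\in E_J$ lies in $D_{j(v_i)+2}$, where $j(v_i)+2\ge J+1$. If there is such a point, let $k^*$ be the least $k\ge J+1$ for which $D_k$ contains one of $v_1,\dots,v_n$. By (C), all $n$ points have $j(v_i)\le k^*$. Each remaining point therefore has $k^*\le j(v_i)+2\le k^*+2$, and lies in $D_{k^*}\cup D_{k^*+1}\cup D_{k^*+2}$. By (B) there are at most three of them.

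Suppose next that $q_{k+1}\le|t|<q_k$ for some $k\ge J+1$. Then $q_{k+1}\le|s|\le\delta_{k-1}$ by (6). By (A), all the points lie in $D_J\cap\dots\cap D_{k-1}$, and by (B) at most one lies in $D_{k+1}$. Apart from that one, the points in $E_J$ have $j(v_i)\in\{J-1,J\}$ and $\kappa(v_i)\in\{k-1,k\}$. Since $A(t)$ lies between $a_k$ and $a_{k+1}$, and $A_J(t)=a_{J+1}$, we obtain (17).

Finally, suppose that $t=0$. By (A), all the points lie in every $D_k$ with $k\ge J$. Those in $E_J$ have $j(v_i)\in\{J-1,J\}$ and $\kappa(v_i)=\infty$. As $a_\infty=A(0)$, (17) holds again. The claim is proved.

The exceptional points contribute $O(1/(nH^p))=o(1)$ to $f_n$. Combining (14)–(17), we find

$$\begin{aligned}f_n&=\mu_n*V_H+\lambda^{-1}\Big(\frac A{A_J}-1+O(\tau_J)\Big)\mu_n*\chi_H+O(\mu_n*\zeta_H)+o(1)\\&=f_0A_J+\Big(\frac A{A_J}-1\Big)f_0A_J+o(1)=f+o(1),\end{aligned}$$

uniformly on $R^p$. ∎

**Note.** Without the normalization $\int K=1$, the proof of Lemma 1 gives $g\,dx=(\int K)\,dF$. So this normalization is also necessary for $g$ to be a density of $F$. Together with Theorem 2(ii), this extends the necessity part of Theorem 2 of [2] to all signed integrable kernels, with $nh_n^p/\log n\to\infty$ in place of $nh_n^p\to\infty$.

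For bounded kernels and unrestricted windows, Theorems 1 and 3 show that the possible limits $g$ all satisfy (c) but are not all continuous. We do not have an exact description of this class.
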